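\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof that Streaming SVRG Competes\\ with the Empirical Risk Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frostig, Ge, Kakade, and Sidford showed that one pass of a variance-reduced gradient method can match the excess risk of the empirical risk minimizer (ERM), leading constant included, on smooth, strongly convex, self-concordant problems. The hard part of their proof is the dependence between the iterates and the error in a batch gradient. We give a short proof of their main theorem with the following features:
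\begin{enumerate}
\item One deterministic inequality removes this dependence, so the distance from the iterates to the optimum needs no separate estimate.
\item The algorithm and the assumptions are unchanged, and every lemma is proved here.
\item The bound is stronger. It allows an initial batch size linear, rather than quadratic, in the condition number.
\end{enumerate}
\end{abstract}

\section{Introduction}

Let $\mathcal D$ be a distribution over convex functions on a Euclidean space, and suppose we wish to solve
\[
\min_w P(w),\qquad P(w)=\E_{\psi\sim\mathcal D}[\psi(w)],
\]
from $N$ independent draws of $\psi$. Write $w_*$ for the minimizer, and set
\[
H=\nabla^2P(w_*),\qquad \sigma^2=\tfrac12\,\E\big[\nabla\psi(w_*)^\top H^{-1}\nabla\psi(w_*)\big].
\]
Under regularity conditions, the ERM, which minimizes the average of the draws, has expected excess risk $(1+o(1))\sigma^2/N$. Frostig, Ge, Kakade, and Sidford \cite{FGKS} reach this benchmark in a single pass with an algorithm called Streaming SVRG. Their main theorem, ``Convergence under self-concordance,'' bounds the progress made in one stage, and their sample-size guarantee follows by iterating it. Our aim is to prove this theorem simply.

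\subsection{This work}

A stage of the algorithm estimates one gradient from a batch and reuses the estimate at every step. Its error $\Delta$ biases the step at $w_t$, at a cost of $\Delta^\top(w_*-w_t)$. Curvature offsets this cost by a Bregman divergence $D(w_t)$. The difficulty is that the curvature is close to $H$ only near $w_*$, while the location of $w_t$ depends on $\Delta$.

We bound the net cost by its worst case over all points,
\[
\Phi(\Delta)=\sup_w\big\{\Delta^\top(w_*-w)-D(w)\big\},
\]
and show that this preserves the leading constant. Strong convexity forces the bias to be $O(\|\Delta\|^2)$ wherever the net cost is positive. Self-concordance then gives $\Phi(\Delta)\le\frac12\Delta^\top H^{-1}\Delta+O(\|\Delta\|^3)$. The precise statement, Lemma~\ref{lem:key}, takes a few lines to prove. What remains is the usual SVRG telescoping sum and the moments of a sample mean.

\subsection{Related work}

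\paragraph{Variance reduction.}
SVRG is due to Johnson and Zhang \cite{JZ}, as are Lemma~\ref{lem:smooth} and the telescoping argument in Lemma~\ref{lem:stage}. Babanezhad et al.\ \cite{Bab} analyze SVRG with an inexact batch gradient by assuming $\|w_t-w_*\|\le Z$. They pay $Z\,\E\|\Delta\|$, which is of first order in $\Delta$ and does not give the ERM rate.

\paragraph{Instance-dependent rates.}
Averaged stochastic gradient descent is asymptotically efficient \cite{PJ}, and finite-sample bounds for it appear in \cite{BM}. ROOT-SGD \cite{ROOT} attains sharp leading terms under continuity assumptions on the Hessian. Recent work treats constraints \cite{Kh} and acceleration \cite{JP,CDF}, with statistical terms that are optimal up to constant or logarithmic factors. These results concern other algorithms under other hypotheses. The only earlier proof we know of the theorem considered here is the original.

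\paragraph{Comparison to the original proof.}
From \cite{FGKS} we keep the ideas of cancelling the bias against curvature, splitting $\Delta$ at $w_*$, and using the fourth moment of the noise there. Bounding a noise term by the conjugate of a divergence is also a familiar device; see, for example, \cite{SWJ}. Our contribution is Lemma~\ref{lem:key}, together with the observation that it makes the rest of the original machinery unnecessary (Table~\ref{tab}).

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & Frostig et al.\ \cite{FGKS} & This work\\ \hline\hline
Curvature & a random parameter at each step & one deterministic inequality\\
Distance of iterates to $w_*$ & a second recursion & not needed\\
Dependence on the batch & a truncation lemma, five nested estimates & not needed\\
Summing over stages & a two-phase induction & geometric series\\
Initial batch, in terms of $\kappa$ & $O(\kappa^2)$ & $O(\kappa)$\\ \hline
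\end{tabular}
\caption{The two analyses under self-concordance. Here $\kappa$ is the condition number.}
\label{tab}
\end{table}

\subsection{Organization}

Section~\ref{sec:main} gives the assumptions, the algorithm, and the guarantees in terms of sample size. Section~\ref{sec:analysis} states and proves the main theorem, Theorem~\ref{thm:sc}. The Appendix sums it over stages. The finite-sample analysis of the ERM itself in \cite{FGKS} is a separate result, which our proofs neither use nor replace.

\section{Main results}\label{sec:main}

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. Define
\[
f(w)=P(w)-P(w_*),\qquad D(w)=P(w_*)-P(w)-\nabla P(w)^\top(w_*-w),
\]
so that $\nabla P(w)^\top(w-w_*)=f(w)+D(w)$. We take $\sigma$ to be finite throughout. The dimension plays no role.

\subsection{Assumptions}

Both assumptions are those of \cite{FGKS}.

\begin{assumption}\label{ass:1}
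$P$ is twice differentiable and $\mu$-strongly convex. Almost every $\psi$ is convex and $L$-smooth, meaning $\psi(w')\le\psi(w)+\nabla\psi(w)^\top(w'-w)+\frac L2\|w'-w\|^2$ for all $w,w'$.
\end{assumption}

Let $\kappa=L/\mu$, and let $\alpha\in[1,\kappa]$ be the least number with $H\preceq\alpha\nabla^2P(w)$ for all $w$. Since $\mu I\preceq H\preceq LI$,
\begin{equation}\label{eq:norms}
\|x\|^2/L\le\|x\|_{H^{-1}}^2\le\|x\|^2/\mu .
\end{equation}

\begin{assumption}[Self-concordance]\label{ass:2}
There are constants $M$ and $C$ such that:
\begin{enumerate}
\item For every $w$, with $r=\|w-w_*\|_H$,
\begin{equation}\label{eq:sc}
\frac{r}{1+Mr}\le\sqrt{2D(w)} .
\end{equation}
\item (Kurtosis) $\E\|\nabla\psi(w_*)\|^4\le C\,(\E\|\nabla\psi(w_*)\|^2)^2$.
\end{enumerate}
\end{assumption}

Condition \eqref{eq:sc} is the weaker of two alternatives allowed in \cite{FGKS}. The other is $M$-self-concordance: $|g'''|\le M(g'')^{3/2}$ for every restriction $g$ of $P$ to a line. It implies \eqref{eq:sc} by a standard calculation \cite{NN}. For $w\ne w_*$, take $g(t)=P(w_*+t(w-w_*))$. The function $(g'')^{-1/2}$ equals $1/r$ at $0$ and has slope at most $M/2$, so it is at most $1/r+M$ on $[0,1]$. By Taylor's theorem, $2D(w)=g''(t)$ for some $t\in[0,1]$, and \eqref{eq:sc} follows.

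\subsection{Algorithm}

\begin{algorithm}[t]
\caption{Streaming SVRG \cite{FGKS}}
\label{alg}
\begin{algorithmic}
\REQUIRE starting point $\tilde w_0$, batch sizes $k_0,k_1,\dots$, loop length $m$, step parameter $\eta$
\FOR{$s=0,1,2,\dots$}
\STATE Draw fresh $\tilde\psi_1,\dots,\tilde\psi_{k_s}$ and set $\hat g=\frac1{k_s}\sum_i\nabla\tilde\psi_i(\tilde w_s)$.
\STATE Draw $\tilde m$ uniformly from $\{1,\dots,m\}$ and set $w_0=\tilde w_s$.
\FOR{$t=0,\dots,\tilde m-1$}
\STATE Draw a fresh $\psi_t$ and set $w_{t+1}=w_t-\frac\eta L v_t$, where $v_t=\nabla\psi_t(w_t)-\nabla\psi_t(\tilde w_s)+\hat g$.
\ENDFOR
\STATE Set $\tilde w_{s+1}=w_{\tilde m}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

After $s$ stages, Algorithm~\ref{alg} has expected excess risk $\eps_s$ and has used at most $N_s$ samples, where
\[
\eps_s=\E f(\tilde w_s),\qquad N_s=\sum_{\tau=0}^{s-1}(k_\tau+m).
\]
The next two results follow from the theorems of Section~\ref{sec:analysis}. For both, fix $p\ge2$ and $b\ge3$ and use the schedule of \cite{FGKS}, treating sample counts as integers as is done there:
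\begin{equation}\label{eq:sched}
\eta=\frac1{20b^{p+1}},\qquad m=\frac{\kappa}{\eta^2},\qquad k_s=b^sk_0 .
\end{equation}

\begin{corollary}[Rate with $\alpha$-bounded Hessians]\label{cor:alpha}
Under Assumption~\ref{ass:1}, let $k_0=\alpha\kappa/\eta$. For $s>p^2+6p$,\footnote{In \cite{FGKS} this condition on $s$ is presented as a consequence of $N_s\ge b^{p^2+6p}\kappa$. It does not follow from that inequality, and it is the condition their proof uses, so we assume it directly.}
\[
\sqrt{\eps_s}\le\Big(1+\frac4b\Big)\frac{\sqrt\alpha\,\sigma}{\sqrt{N_s}}+\Big(\frac{\alpha\kappa}{N_s}\Big)^{p/2}\sqrt{\eps_0}.
\]
\end{corollary}

\begin{corollary}[Rate with self-concordance]\label{cor:sc}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, let $k_0\ge\max\{bm,10C\}$. For $s\ge1$,
\begin{equation}\label{eq:new}
\sqrt{\eps_s}\le\Big(1+\frac4b\Big)\frac{\sigma}{\sqrt{N_s}}+\frac{25M\kappa\sigma^2}{N_s}+\Big(\frac{2k_0}{N_s}\Big)^{\frac{p+1}2}\sqrt{\eps_0}.
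\end{equation}
For the larger batch $k_0=\max\{bm\kappa,10C\}$ of \cite{FGKS}, we also recover the bound in their form. With $T=2(M\sigma+1)^2k_0$,
\begin{equation}\label{eq:old}
\sqrt{\eps_s}\le\Big(1+\frac5b\Big)\frac{\sigma}{\sqrt{N_s}}
+\Big(2+\frac5b\Big)\frac{\sqrt\kappa\,\sigma}{\sqrt{N_s}}\min\Big\{1,\Big(\frac T{N_s}\Big)^{\frac p2}\Big\}
+\Big(\frac{2k_0}{N_s}\Big)^{\frac{p+1}2}\sqrt{\eps_0}.
\end{equation}
\end{corollary}

\subsection{Competing with the ERM}

A large $b$ brings the leading term of \eqref{eq:new} as close to the ERM rate as we like. The stage-dependent schedule suggested in \cite{FGKS} gives constant one in the limit, along with super-polynomial decay of the initial error.

\begin{corollary}[Leading constant one]\label{cor:one}
In the setting of Corollary~\ref{cor:sc}, run stage $s$ instead with $\eta_s=2^{-s}\eta$, $m_s=4^sm$, and $k_s=4^ss!\,k_0$, and let $N_s=\sum_{\tau<s}(k_\tau+m_\tau)$. As $s\to\infty$,
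\[
\sqrt{\eps_s}\le(1+o(1))\frac{\sigma}{\sqrt{N_s}}+2^{-\Omega((\log N_s/\log\log N_s)^2)}\sqrt{\eps_0}.
\]
\end{corollary}

\section{Analysis of Streaming SVRG}\label{sec:analysis}

Fix a stage $s$, and write $k=k_s$ and $\Delta=\hat g-\nabla P(\tilde w_s)$. Section~\ref{sec:common} bounds the variance of $\Delta$. Section~\ref{sec:progress} expresses the progress of the stage through
\[
\Phi(\Delta)=\sup_w\big\{\Delta^\top(w_*-w)-D(w)\big\}\ge0 .
\]
Sections~\ref{sec:alpha} and~\ref{sec:sc} bound $\Phi$ under each set of assumptions. Assumption~\ref{ass:1} is in force throughout.

\subsection{Common estimates}\label{sec:common}

\begin{lemma}[Johnson and Zhang]\label{lem:smooth}
For every $w$, $\ \E\|\nabla\psi(w)-\nabla\psi(w_*)\|^2\le2Lf(w)$.
\end{lemma}

\begin{proof}
The function $g(w)=\psi(w)-\psi(w_*)-\nabla\psi(w_*)^\top(w-w_*)$ is nonnegative and $L$-smooth. Hence $0\le g(w-\nabla g(w)/L)\le g(w)-\|\nabla g(w)\|^2/(2L)$. Take expectations, noting that $\E g(w)=f(w)$.
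\end{proof}

Split the batch error as $\Delta=\zeta+\xi$, where
\[
\zeta=\frac1k\sum_{i=1}^k\nabla\tilde\psi_i(w_*),\qquad
\xi=\frac1k\sum_{i=1}^k\big(\nabla\tilde\psi_i(\tilde w_s)-\nabla\tilde\psi_i(w_*)-\nabla P(\tilde w_s)\big).
\]
Given $\tilde w_s$, each is an average of $k$ independent centered vectors. Centering does not increase a second moment, so the definition of $\sigma$ and Lemma~\ref{lem:smooth} give
\begin{equation}\label{eq:second}
\E\|\zeta\|_{H^{-1}}^2=\frac{2\sigma^2}k,\qquad \frac{\E\|\xi\|^2}{\mu}\le\frac{2\kappa\eps_s}k .
\end{equation}

\subsection{Progress of the algorithm}\label{sec:progress}

\begin{lemma}\label{lem:stage}
For $0<\eta<1/4$,
\[
(1-4\eta)\,\eps_{s+1}\le\Big(\frac{\kappa}{m\eta}+2\eta\Big)\eps_s+\E\big[\Phi(\Delta)+\eta\|\Delta\|_{H^{-1}}^2\big].
\]
\end{lemma}

\begin{proof}
If $m=1$, the stage is one unbiased gradient step. Smoothness then gives $\eps_{s+1}\le\eps_s+\frac{\eta^2}{2L}\E\|\Delta\|^2$, which suffices by \eqref{eq:norms}. So let $m\ge2$. For the analysis, run the inner loop through $t=m$ regardless of $\tilde m$. Then $\eps_{s+1}=\frac1m\sum_{t=1}^m\E f(w_t)$.

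Write $v_t=a_t+(\Delta-c_t)$, where
\[
a_t=\nabla\psi_t(w_t)-\nabla\psi_t(w_*),\qquad c_t=\nabla\psi_t(\tilde w_s)-\nabla\psi_t(w_*)-\nabla P(\tilde w_s).
\]
Given everything drawn before $\psi_t$, the vector $c_t$ has mean zero and $v_t$ has mean $\nabla P(w_t)+\Delta$. By Lemma~\ref{lem:smooth} and $\|x+y\|^2\le4\|x\|^2+\frac43\|y\|^2$,
\[
\E\|v_t\|^2\le8L\,\E f(w_t)+\tfrac43\big(2L\eps_s+\E\|\Delta\|^2\big).
\]
Let $V_t=\frac L{2\eta}\E\|w_t-w_*\|^2$. Expanding the square in $V_{t+1}$ gives
\[
V_{t+1}=V_t-\E f(w_t)+\E\big[\Delta^\top(w_*-w_t)-D(w_t)\big]+\frac\eta{2L}\E\|v_t\|^2 .
\]
Combining the last two displays with \eqref{eq:norms},
\[
(1-4\eta)\E f(w_t)\le V_t-V_{t+1}+\E\big[\Delta^\top(w_*-w_t)-D(w_t)\big]+\tfrac23\big(2\eta\eps_s+\eta\E\|\Delta\|_{H^{-1}}^2\big).
\]
The expectation of the square bracket is at most $\E\Phi(\Delta)$. For $t=0$ it is at most $0$, because $\E[\Delta\mid w_0]=0$. Now sum over $t=0,\dots,m$, drop the nonnegative terms $\E f(w_0)$ and $V_{m+1}$, and divide by $m$. The claim follows since $\frac23(m+1)\le m$ and, by strong convexity, $V_0\le\kappa\eps_s/\eta$.
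\end{proof}

\subsection{With $\alpha$-bounded Hessians}\label{sec:alpha}

Both of our bounds on $\Phi$ use the following form of the AM--GM inequality:
\begin{equation}\label{eq:amgm}
u\le y\sqrt{2D}\quad\Longrightarrow\quad u-D\le y^2/2 .
\end{equation}
The first gives the companion theorem of \cite{FGKS}, with $2\eta$ in place of $4\eta$ in the first term.

\begin{theorem}[One stage with $\alpha$-bounded Hessians]\label{thm:alpha}
Under Assumption~\ref{ass:1}, for $0<\eta<1/4$,
\[
\eps_{s+1}\le\frac1{1-4\eta}\left[\Big(\frac\kappa{m\eta}+2\eta\Big)\eps_s+\frac{\alpha+2\eta}k\big(\sqrt{\kappa\eps_s}+\sigma\big)^2\right].
\]
\end{theorem}

\begin{proof}
Taylor's theorem gives $\|w-w_*\|_H\le\sqrt{2\alpha D(w)}$. So $\Phi(\Delta)\le\frac\alpha2\|\Delta\|_{H^{-1}}^2$ by Cauchy--Schwarz and \eqref{eq:amgm}. By \eqref{eq:norms}, \eqref{eq:second}, and Minkowski's inequality, $\E\|\Delta\|_{H^{-1}}^2\le\frac2k(\sqrt{\kappa\eps_s}+\sigma)^2$. Apply Lemma~\ref{lem:stage}.
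\end{proof}

\subsection{With $M$-self-concordance}\label{sec:sc}

We come to the main theorem.

\begin{theorem}[One stage with self-concordance]\label{thm:sc}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, for $0<\eta<1/4$ and $k\ge10C$,
\[
\eps_{s+1}\le\frac1{1-4\eta}\left[\Big(\frac\kappa{m\eta}+2\eta\Big)\eps_s+\frac{1+2\eta}k\Big(3\sqrt{\kappa\eps_s}+\sigma+\frac{5M\kappa\sigma^2}{\sqrt k}\Big)^2\right].
\]
\end{theorem}

The statement in \cite{FGKS} has the same hypotheses, except that $\eta\le1/8$, and its right-hand side is
\[
\frac1{1-4\eta}\left[\Big(\frac\kappa{m\eta}+4\eta\Big)\eps_s+\frac1k\Big((2M\sigma\kappa+9\kappa)\sqrt{\eps_s}+(1+2\sqrt\eta)\sigma+\frac{10M\kappa\sigma^2}{\sqrt k}\Big)^2\right].
\]
Theorem~\ref{thm:sc} implies this term by term, since $\kappa\ge1$ and $\sqrt{1+2\eta}\le\min\{2,1+2\sqrt\eta\}$.

The proof rests on one lemma, which involves neither probability nor the algorithm.

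\begin{lemma}[Cost of a fixed bias]\label{lem:key}
Suppose \eqref{eq:sc} holds, and let $h(x)=\min\{x,2Mx^2\}$. For every vector $\Delta$,
\[
\Phi(\Delta)\le\tfrac12Y^2,\qquad\text{where}\quad Y=\|\Delta\|_{H^{-1}}+h\big(\|\Delta\|/\sqrt\mu\big).
\]
\end{lemma}

\begin{proof}
Put $\delta=\|\Delta\|_{H^{-1}}$ and $\beta=\|\Delta\|/\sqrt\mu$. Fix $w$, and let $u=\Delta^\top(w_*-w)$, $r=\|w-w_*\|_H$, and $D=D(w)$. We must bound $u-D$, so we may assume $u>D$. Strong convexity says $D\ge\frac\mu2\|w-w_*\|^2$, so
\[
u\le\beta\sqrt{2D}.
\]
As $D<u$, this forces $u\le2\beta^2$. Using $u\le\delta r$ and then \eqref{eq:sc},
\[
u=\frac{u+Mur}{1+Mr}\le(\delta+Mu)\,\frac r{1+Mr}\le(\delta+2M\beta^2)\sqrt{2D}.
\]
The two displays give $u\le(\delta+h(\beta))\sqrt{2D}$. Apply \eqref{eq:amgm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
By Lemma~\ref{lem:key}, the last term in Lemma~\ref{lem:stage} is at most $(1+2\eta)\,\E Y^2/2$. On $[0,\infty)$ the slope of $h$ lies between $0$ and $2$, so $h$ is nondecreasing and $h(x+y)\le2Mx^2+2y$. With $\Delta=\zeta+\xi$ and \eqref{eq:norms}, this gives
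\begin{equation}\label{eq:Y}
Y\le\frac{3\|\xi\|}{\sqrt\mu}+\|\zeta\|_{H^{-1}}+\frac{2M\|\zeta\|^2}\mu .
\end{equation}
The first two terms are controlled by \eqref{eq:second}. For the third, let $X,X'$ be independent copies of $\nabla\psi(w_*)$, and note that $\E\|X\|^2\le2L\sigma^2$. Expanding the fourth power and discarding the terms of mean zero,
\[
\E\|\zeta\|^4=\frac{k\,\E\|X\|^4+k(k-1)\big[(\E\|X\|^2)^2+2\,\E(X^\top X')^2\big]}{k^4}
\le\Big(3+\frac Ck\Big)\Big(\frac{2L\sigma^2}k\Big)^2 .
\]
Since $8(3+C/k)\le25$, Minkowski's inequality applied to \eqref{eq:Y} yields
\[
\sqrt{\E Y^2/2}\le3\sqrt{\frac{\kappa\eps_s}k}+\frac\sigma{\sqrt k}+\frac{5M\kappa\sigma^2}k .
\]
Substituting into Lemma~\ref{lem:stage} proves the theorem.
\end{proof}

\begin{remark}[Two details of the original argument]
The kurtosis condition in \cite{FGKS} is stated in the Euclidean norm but applied in the $H^{-1}$ norm. We have used it as stated. Theorem~\ref{thm:sc} also holds under the other reading: bound $\|\zeta\|^2\le L\|\zeta\|_{H^{-1}}^2$ and expand the fourth power in that norm. Also, the original proof averages over $w_0,\dots,w_{m-1}$, while the algorithm returns one of $w_1,\dots,w_m$. Lemma~\ref{lem:stage} treats the algorithm as written.
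\end{remark}

\appendix

\section{Proofs of Corollaries~\ref{cor:alpha}--\ref{cor:one}}

All three corollaries come from one linear recursion. Let $E_s=\sqrt{\eps_s}$ and $q=\sqrt{20\eta}=b^{-(p+1)/2}$. Under \eqref{eq:sched} we have $\kappa/(m\eta)=\eta\le1/540$, and so $\sqrt{(1+2\eta)/(1-4\eta)}\le1+4\eta$. Taking square roots in Theorems~\ref{thm:alpha} and~\ref{thm:sc}, and using $\alpha+2\eta\le(1+2\eta)\alpha$, gives
\begin{equation}\label{eq:rec}
E_{s+1}\le qE_s+(1+4\eta)\Big(\frac A{\sqrt{k_s}}+\frac B{k_s}\Big)
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(i)] $A=\sqrt\alpha\,\sigma$ and $B=0$, if $k_s\ge\alpha\kappa/\eta$;
\item[(ii)] $A=\sigma$ and $B=5M\kappa\sigma^2$, if Assumption~\ref{ass:2} holds and $k_s\ge\max\{9\kappa/\eta,10C\}$.
\end{itemize}
Indeed, in both cases the coefficient of $E_s$ is at most $(1+4\eta)(\sqrt3+1)\sqrt\eta\le q$.

Unrolling \eqref{eq:rec} produces two geometric series, with ratios $q\sqrt b\le1/b$ and $qb\le1/\sqrt3$. Thus
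\[
E_s\le q^sE_0+(1+4\eta)\Big(\frac b{b-1}\,\frac A{\sqrt{k_{s-1}}}+\frac{2.4\,B}{k_{s-1}}\Big).
\]
Suppose that the inner loops use few samples, in the sense that
\begin{equation}\label{eq:few}
sm\le\frac1b\sum_{\tau<s}k_\tau .
\end{equation}
Then $N_s/k_{s-1}\le\frac{b+1}{b-1}\le\min\{2,(\frac b{b-1})^2\}$. Convexity of $(1-x)^{-2}$ on $[0,\frac13]$ gives $(\frac b{b-1})^2\le1+\frac{15}{4b}$, and hence $(1+4\eta)(\frac b{b-1})^2\le1+\frac{15}{4b}+9\eta\le1+\frac4b$. Therefore
\begin{equation}\label{eq:unrolled}
E_s\le q^sE_0+\Big(1+\frac4b\Big)\frac A{\sqrt{N_s}}+\frac{5B}{N_s},\qquad N_s\le2b^{s-1}k_0 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:alpha}]
Case (i) applies. We have $m/k_0\le1/\eta\le b^{p+4}$, $s\le b^{s/2}$, and $p+6\le s/2$. So $sm\le b^{s-2}k_0=k_{s-1}/b$, which gives \eqref{eq:few} and hence \eqref{eq:unrolled}. Finally, $N_s/(\alpha\kappa)\le40b^{s+p}\le b^{s+p+4}$, so
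\[
\Big(\frac{N_s}{\alpha\kappa}\Big)^p\le b^{ps+p^2+4p}\le b^{(p+1)s}=q^{-2s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
Since $k_0\ge bm\ge9\kappa/\eta$, both \eqref{eq:few} and case (ii) hold. Then \eqref{eq:unrolled} gives $q^s\le(2k_0/N_s)^{(p+1)/2}$ and \eqref{eq:new}.

Now let $k_0=\max\{bm\kappa,10C\}$, so that $k_0\ge\kappa^2/\eta^2$. If $N_s>T$, then
\[
25M\kappa\sigma/\sqrt{N_s}\le25\kappa/\sqrt{k_0}\le25\eta\le1/b,
\]
and \eqref{eq:new} implies \eqref{eq:old} even without its middle term. If $N_s\le T$, the minimum in \eqref{eq:old} equals $1$. Case (i) also applies, because $\alpha\le\kappa$, and \eqref{eq:unrolled} for that case implies \eqref{eq:old}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
We still have $m_s=\kappa/\eta_s^2$ and $k_s\ge\max\{9\kappa/\eta_s,10C\}$. So case (ii) of \eqref{eq:rec} holds with $\eta_s$ and $q_s=\sqrt{20\eta_s}\le2^{-s/2}$. It follows that $E_s\le2^{-s(s-1)/4}E_0+y_s$, where $y_s$ satisfies the recursion with equality and $y_0=0$. Since $q_s\sqrt{k_s/k_{s-1}}\to0$, we get $\sqrt{k_{s-1}}\,y_s\to\sigma$. The claim follows from $N_s/k_{s-1}\to1$ and $\log N_s=\Theta(s\log s)$.
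\end{proof}

\end{document}
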